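# An exact relation between the two spectra of periodic discrete prolate spheroidal sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of the discrete Fourier extension problem is a contiguous $M\times N$ block of the DFT matrix of length $L$. Its singular vectors are eigenvectors of a tridiagonal matrix, and the singular values $\sigma$ are known to be ordered like the tridiagonal eigenvalues $\theta$. For all $2\le M,N\le L-2$ we express $\sigma$ exactly as a function of $\theta$, in terms of four Fredholm determinants. The formula shows that, for $0<\sigma<1$, the quantity $\log(\sigma^2/(1-\sigma^2))$ is an operator monotone function of $\theta$. When $L\to\infty$ with $M/L$ and $N/L$ bounded away from $0$ and $1$, it yields explicit bounds on the plunge region and an approximation of that quantity with uniformly vanishing error. The leading term is an integral of the reciprocal of an arithmetic-geometric mean, which is the scaling function sought by Eisler and Peschel. In the same regime we find the smallest singular values up to a factor $1+o(1)$.

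## 1. Introduction

A smooth non-periodic function on an interval can be approximated very accurately by a Fourier series with a longer period. For equispaced data, this Fourier extension is found from a least squares problem whose matrix $A$ is a contiguous block of a DFT matrix. The singular values of $A$ cluster near $1$ and $0$, with a short plunge region in between.

Grünbaum [8] discovered that the singular vectors of $A$ are eigenvectors of a tridiagonal matrix, and Xu and Chamzas [18] developed their theory. Matthysen and Huybrechs [12] obtained a fast solver by computing only the vectors of the plunge region. To select them, one must know which tridiagonal eigenvalue $\theta$ belongs to which singular value $\sigma$. They proved that this mapping is monotone for $M\ge N$, and chose the required window by experiment. Dirckx, Huybrechs and Ongenae [4] later noted that no relation between the values themselves is known.

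The same matrices describe entanglement of free fermions on a ring. For the non-periodic limit, Eisler and Peschel [5] derived an asymptotic relation between the two spectra from Slepian's analysis [16]. That analysis uses a commuting differential operator, which is absent in the periodic case. On the ring they observed a similar relation numerically, and left the scaling function open [6]. A linear approximation near the centre of the spectrum is predicted by conformal field theory [2, 6].

In numerical analysis, Zhu et al. [19] bounded the width of the plunge region, and Barnett [1] bounded the condition number from below. Shah and Urschel [14] recently determined the condition number of square blocks up to a bounded factor, and asked for the constant.

In this paper we ask whether the monotonicity theorem of [12] reflects a more rigid structure at finite $L$. Is there an analytic function that takes $\theta$ to $\log(\sigma^2/(1-\sigma^2))$ and is monotone in Loewner's sense, that is, on Hermitian matrices? Any increasing data can be interpolated by an increasing function, but operator monotonicity imposes inequalities of every order. We show that the answer is yes for $2\le M,N\le L-2$, and we give the function. Its asymptotics, for $M/L$ and $N/L$ bounded away from $0$ and $1$, answer the questions of [6] and [14].

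The method is to continue the three-term recurrence to two vertical lines in the complex plane. Several ingredients have precedents. The continuous prolate equation has been studied off its interval by Connes and Moscovici [3] and by Ramis, Richard-Jung and coauthors [13]. Writing a transmission coefficient as a Fredholm determinant goes back to Jost and Pais [9]. Difference operators with imaginary shifts, and their conversion to trace class operators, appear in the quantization of mirror curves [10, 11, 17].

### 1.1. Overview of the paper

Notation and facts about the tridiagonal spectrum are collected in §2. The determinants are constructed in §3. In §4 we prove the exact formula and locate the plunge region. Asymptotic consequences follow in §5, and §6 contains an example.

## 2. Periodic discrete prolate spheroidal sequences

### 2.1. Problem formulation

Throughout, $L,M,N$ are integers with $2\le M,N\le L-2$. Put
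$$h=\frac{2\pi}L,\qquad a=\frac{\pi M}L,\qquad b=\frac{\pi N}L,\qquad m=\frac{M-1}2,\qquad n=\frac{N-1}2,$$
so that $h\le a,b\le\pi-h$. With $S_M=\{-m,-m+1,\dots,m\}$, let
$$A_{jk}=L^{-1/2}e^{ihjk},\qquad j\in S_M,\ k\in S_N .$$
For odd $M,N$ this is the Fourier extension matrix of [12]. Every contiguous $M\times N$ block of the unitary DFT matrix has the same singular values.

Let $\beta(k)=\cos hk-\cos b$, which vanishes at $\pm(n+\frac12)$. The tridiagonal matrix $J=J(N,M)$ is given by
$$(Jv)_k=\tfrac12\beta(k+\tfrac12)v_{k+1}+\tfrac12\beta(k-\tfrac12)v_{k-1}-\cos a\,\beta(k)v_k,\qquad k\in S_N. \tag{1}$$
It is the matrix $T_{N,M}$ of [12] plus $\cos a\cos b$ times the identity. We work with its eigenvalues
$$t=\theta+\cos a\cos b .$$
They are simple, say $t_0>\dots>t_{N-1}$, and every eigenvector has $v_n\ne0$.

With $\rho(z)=\cos hz-\cos a$, define
$$\mathcal D\phi(z)=\tfrac12\rho(z+\tfrac12)\phi(z+1)+\tfrac12\rho(z-\tfrac12)\phi(z-1)-\cos b\,\rho(z)\phi(z).$$
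The exponentials $e_k(z)=e^{ihkz}$ satisfy
$$\mathcal De_k=\tfrac12\beta(k+\tfrac12)e_{k+1}+\tfrac12\beta(k-\tfrac12)e_{k-1}-\cos a\,\beta(k)e_k. \tag{2}$$
Hence $Jv=tv$ implies $\mathcal D\phi=t\phi$ for $\phi=\sum_kv_ke_k$.

On $S_M$ the operator $\mathcal D$ acts as $J(M,N)$. On the complementary set $S'=L/2+S_{L-M}$ it acts as $-J(L-M,N)$. In particular $AJ(N,M)=J(M,N)A$, so $A^*A$ commutes with $J$. We write $\sigma_i^2$ for the eigenvalue of $A^*A$ on the eigenvector belonging to $t_i$.

### 2.2. The tridiagonal spectrum

Four sets of parameters will recur:

| $r$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $(a_r,b_r)$ | $(a,b)$ | $(\pi-a,\pi-b)$ | $(a,\pi-b)$ | $(\pi-a,b)$ |
| $s_r$ | $+1$ | $+1$ | $-1$ | $-1$ |

Put
$$c_r=(1-\cos a_r)(1-\cos b_r),\qquad c=\min_rc_r=(1-|\cos a|)(1-|\cos b|),\qquad \delta=2(1-\cos\tfrac h4).$$
Define the intervals
$$\mathcal I=\{t: s_rt<c_r\text{ for all }r\},\qquad \mathcal I_\delta=\{t: s_rt<c_r-\delta\text{ for all }r\}.$$
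The length of $\mathcal I$ is $2-2\max(|\cos a|,|\cos b|)>2\delta$, so $\mathcal I_\delta$ is not empty.

By the *proportional regime* we mean $L\to\infty$ with $M/L$ and $N/L$ in a fixed compact subset of $(0,1)$. Estimates in this regime are uniform in $M$ and $N$.

**Lemma 1.** *If $0<\sigma_i<1$, then $t_i\in\mathcal I_\delta$. In the proportional regime, such $t_i$ satisfy $s_rt_i\le c_r-\frac12h\sqrt{c_r}+O(h^2)$ for all $r$. In that regime, for fixed $j$,*
$$t_j=c_1-h\sqrt{c_1}\,(j+\tfrac12)+O(h^2),\qquad t_{N-1-j}=-c_4+h\sqrt{c_4}\,(j+\tfrac12)+O(h^2). \tag{3}$$

*Proof.* Summation by parts gives
$$\langle v,(c_1-J)v\rangle=\tfrac12\sum_k\beta(k+\tfrac12)|v_{k+1}-v_k|^2+\sum_k\Big[(\cos\tfrac h2-\cos a)(1-\cos hk)+1-\cos\tfrac h2\Big]|v_k|^2. \tag{4}$$
Thus $t_0\le c_1-(1-\cos\frac h2)<c_1-\delta$.

In the variable $x=\sqrt h\,k$, compare $(c_1-J)/h$ with the oscillator
$$\tfrac12\big(-(1-\cos b)\partial_x^2+(1-\cos a)x^2\big),$$
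whose eigenvalues are $\sqrt{c_1}(j+\frac12)$. By Taylor's formula, its sampled eigenfunctions have relative residual $O(h)$. So $(c_1-J)/h$ has an eigenvalue within $O(h)$ of each of these numbers.

Conversely, take a sequence along which $a,b$ converge, with unit eigenvectors whose rescaled eigenvalues are bounded. By (4), their normalized piecewise linear interpolants are bounded in $H^1_{\rm loc}$ and have bounded second moments. A subsequence converges in $L^2$ to a unit eigenfunction of the oscillator. Orthogonality passes to the limit and the oscillator has simple spectrum, so there are no further eigenvalues. This proves the first formula in (3).

Alternating the signs of the coordinates shows that $J(N,L-M)$ is similar to $-J(N,M)$, which gives the second formula. Finally, if $0<\sigma_i<1$, then $\phi$ vanishes identically on neither $S_M$ nor $S'$. Therefore $s_rt_i$, for $r=1,\dots,4$, is an eigenvalue of $J(N,M)$, $J(L-M,L-N)$, $J(M,L-N)$ and $J(N,L-M)$ respectively. Apply the two bounds on $t_0$ to these matrices. ∎

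## 3. Difference operators on the imaginary axis

Put $\alpha(y)=\cosh hy-\cos a$. On the line $z=iy$, the operator $\mathcal D$ becomes
$$H_{a,b}\,g(y)=\tfrac12\alpha(y+\tfrac i2)g(y+i)+\tfrac12\alpha(y-\tfrac i2)g(y-i)-\cos b\,\alpha(y)g(y).$$
On the line $z=L/2+iy$ it becomes $-H_{\pi-a,b}$. The results of this section apply to each pair $(a_r,b_r)$.

### 3.1. A weight function

The coefficients of the shifts can be removed with the geometric mean
$$w(y)=\exp\int_{\mathbb R}\frac{\log\alpha(y-s)}{\cosh\pi s}\,ds .$$

**Lemma 2.** *The function $\log w$ is analytic for $|\operatorname{Im}y|<3/2$, and:*

1. *$\log w(y+\frac i2)+\log w(y-\frac i2)=2\log\alpha(y)$ for $|\operatorname{Im}y|<1$;*
2. *$\log w(y)=\pm hy-\log2+o(1)$ as $\operatorname{Re}y\to\pm\infty$, uniformly on closed substrips;*
3. *$|\alpha/w-1|\le h^2/\alpha$ on $\mathbb R$.*

*Proof.* Since $a/h\ge1$, the function $\lambda=\log\alpha$ is analytic for $|\operatorname{Im}y|<1$. The kernel is analytic for $|\operatorname{Im}s|<\frac12$. Shifting the contour gives the continuation, and the poles of the kernel at $\pm i/2$ give part 1.

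The kernel reproduces linear functions, and $\lambda(y)\mp hy+\log 2=O(e^{\mp h\operatorname{Re}y})$ on closed substrips. As $h<\pi$, part 2 follows.

For real $y$, the identity $\alpha^2=\sin^2a\,\sinh^2hy+(1-\cos a\cosh hy)^2$ gives
$$|\lambda''|\le h^2/\alpha,\qquad |\lambda'|\le h/\sin a\le\pi/2 .$$
Hence $|\lambda''(y+s)|\le2h^2\cosh(\pi s/2)/\alpha(y)$. Taylor's formula now yields
$$\Big|\log\frac w\alpha\Big|\le\frac{8h^2}{\pi^2\alpha}\int_{\mathbb R}\frac{\cosh(\pi s/2)-1}{\cosh\pi s}\,ds=\frac{8(\sqrt2-1)}{\pi^2}\,\frac{h^2}\alpha\le0.34\,\frac{h^2}{\alpha}.$$
This is less than $1$, because $h^2/\alpha\le h^2/(1-\cos h)\le\pi^2/4$. Part 3 follows from $|e^x-1|\le2|x|$ for $|x|\le1$. ∎

Let $P=-i\,d/dy$, so that $\cosh P\,f(y)=\frac12(f(y+i)+f(y-i))$. Define the potential
$$W_{a,b}(t)=\frac{t+\alpha\cos b}{w}-\cos b .$$
By Lemma 2 it decays exponentially in $y$, and
$$\sqrt w\,\big(\cosh P-\cos b-W_{a,b}(t)\big)\sqrt w\,g=(H_{a,b}-t)g . \tag{5}$$
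Note also that $W_{a,\pi-b}(-t)=-W_{a,b}(t)$.

### 3.2. Fredholm determinants

For $0<b<\pi$, the operator $K_b=(\cosh P-\cos b)^{-1}$ on $L^2(\mathbb R)$ is convolution with
$$k_b(y)=\frac{\sinh(\pi-b)y}{\sin b\,\sinh\pi y},\qquad k_b(0)=\frac{\pi-b}{\pi\sin b}.$$
Let $W$ be bounded, continuous and integrable. Then $K_b^{1/2}WK_b^{1/2}$ has trace $k_b(0)\int W$ and trace norm at most $k_b(0)\|W\|_1$. Put
$$\Delta_b(W)=\det\big(I-K_b^{1/2}WK_b^{1/2}\big),\qquad d_{a,b}(t)=\Delta_b\big(W_{a,b}(t)\big).$$
The determinant $\Delta_b(W)$ equals the classical Fredholm series of the kernel $k_b(y-s)$ with respect to the measure $W(s)\,ds$; see [15, Ch. 3].

**Lemma 3.** *The entire function $d=d_{a,b}$ has only real zeros $E_0\le E_1\le\cdots$. It is positive for $t<E_0$, and $-d'/d=\sum_k(E_k-t)^{-1}$. With $\omega_x=\cos\frac h4-\cos x$,*
$$E_k\ge c_1-\delta+h\sqrt{\omega_a\omega_b}\,(k+\tfrac12). \tag{6}$$
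*In the proportional regime, $E_k=c_1+h\sqrt{c_1}\,(k+\frac12)+O(h^2)$ for fixed $k$.*

*Proof.* Let $\mathcal A$ consist of the functions analytic for $|\operatorname{Im}y|<3/2$ that decay faster than every exponential on closed substrips. Multiplication by $\sqrt w$ maps $\mathcal A$ onto itself. Since $\mathcal A$ contains all translates of a Gaussian, $K_b^{-1/2}\mathcal A$ is dense in $L^2$.

The operator
$$Zg(y)=\sinh\big(\tfrac h2(y-\tfrac i4)\big)\,g(y-\tfrac i2)-\sinh\big(\tfrac h2(y+\tfrac i4)\big)\,g(y+\tfrac i2)$$
is symmetric, by a contour shift. Expanding its square gives
$$H_{a,b}=c_1-\delta+Z^2+\omega_a(\cosh P-1)+\omega_b(\cosh hy-1). \tag{7}$$
As quadratic forms on $\mathcal A$, therefore,
$$H_{a,b}\ge c_1-\delta+\tfrac12(\omega_aP^2+\omega_bh^2y^2). \tag{8}$$

Write $B(t)=I-K_b^{1/2}W_{a,b}(t)K_b^{1/2}=B(0)-tB_1$. Here $B_1=K_b^{1/2}w^{-1}K_b^{1/2}$ is positive, injective and trace class. For $\psi=K_b^{-1/2}\sqrt w\,g$, equation (5) gives
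$$\langle\psi,B(t)\psi\rangle=\langle g,(H_{a,b}-t)g\rangle,\qquad\langle\psi,B_1\psi\rangle=\|g\|^2 .$$
So $B(c_1-\delta)\ge0$. For $t_*<c_1-\delta$, the operator $B(t_*)$ is then positive and injective. It is invertible because $B(t_*)-I$ is compact.

Denote the eigenvalues of $B(t_*)^{-1/2}B_1B(t_*)^{-1/2}$ by $1/(E_k-t_*)$. Then
$$d(t)=d(t_*)\prod_k\Big(1-\frac{t-t_*}{E_k-t_*}\Big),\qquad d(t_*)>0 .$$
By the min-max principle and density, the $E_k$ are the min-max values of $\langle g,H_{a,b}g\rangle/\|g\|^2$ over $\mathcal A$. Thus (8) implies (6).

For the matching upper bound, test with the first $k+1$ eigenfunctions of the oscillator in (8). They are Hermite functions at scale $y\sim h^{-1/2}$. On their span $\|Zg\|=O(h)\|g\|$, and the two sides of (8) differ by $O(h^2)$. ∎

### 3.3. A connection formula

The ratio of two of these determinants is a transmission coefficient.

**Lemma 4.** *Let $W$ be bounded, continuous and integrable. Let $F$ be analytic and bounded on $|\operatorname{Im}y|\le1$, with limits $F_\pm$ as $y\to\pm\infty$. If $f=e^{-by}F$ satisfies $\frac12(f(y+i)+f(y-i))=(\cos b+W(y))f(y)$ on $\mathbb R$, then*
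$$F_+\,\Delta_b(W)=F_-\,\Delta_{\pi-b}(-W).$$

*Proof.* Put $\chi(y)=\sin b\,e^{by}k_b(y)$. This bounded function tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Direct calculation gives
$$1-\chi(y)=\sin b\;e^{-(\pi-b)y}k_{\pi-b}(y). \tag{9}$$

The equation for $f$ reads $\mathcal LF=WF$, where $\mathcal L$ is the Fourier multiplier $\cosh(p+ib)-\cos b$. We interpret $\mathcal L$ on bounded functions by testing against functions with Fourier transform in $C_c^\infty$.

For $0<\gamma<b$, the transform of $e^{\gamma y}k_b$ is $(\cosh(p+i\gamma)-\cos b)^{-1}$. Letting $\gamma\uparrow b$ shows that $\mathcal L\chi$ is $\sin b$ times the Dirac mass. Hence $\mathcal L$ annihilates the bounded function $F-\mathcal BF$, where
$$\mathcal BF=\chi*(WF)/\sin b .$$
The only real zero of the multiplier is $p=0$, so this function is constant. Letting $y\to\mp\infty$ gives
$$(I-\mathcal B)F=F_-\mathbf 1,\qquad \ell(F):=\frac1{\sin b}\int WF=F_+-F_- .$$

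Conjugation by an exponential does not change the terms of a Fredholm series. Together with (9), this gives
$$\det(I-\mathcal B)=\Delta_b(W),\qquad\det(I-\mathcal B+\mathbf 1\otimes\ell)=\Delta_{\pi-b}(-W).$$
Both kernels are bounded and continuous and the measure is finite, so classical Fredholm theory applies.

If $F_-\ne0$, take determinants in
$$I-\mathcal B+\mathbf 1\otimes\ell=(I-\mathcal B)(I+F\otimes\ell/F_-).$$
The last factor has determinant $1+\ell(F)/F_-=F_+/F_-$. If $F_-=0$, then either $F=0$ or $I-\mathcal B$ has a kernel. In both cases the two sides of the claim vanish. ∎

## 4. The mapping between the spectra

### 4.1. An exact formula

There is one determinant for each of the four blocks into which $A$ divides the DFT matrix. Put
$$D_1(t)=d_{a,b}(t)\,d_{\pi-a,\pi-b}(t),\qquad D_0(t)=d_{a,\pi-b}(-t)\,d_{\pi-a,b}(-t).$$
By Lemma 3, both are positive on $\mathcal I_\delta$. The zeros of $D_0$ lie to the left of this interval and those of $D_1$ lie to the right. On $\mathcal I_\delta$, define
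$$\Lambda(t)=\log\frac{D_0(t)}{D_1(t)} .$$

**Theorem 5.** *For $2\le M,N\le L-2$ and every $i$,*
$$\sigma_i^2=\frac{D_0(t_i)}{D_0(t_i)+D_1(t_i)}. \tag{10}$$
*If $0<\sigma_i<1$, then $\log\dfrac{\sigma_i^2}{1-\sigma_i^2}=\Lambda(t_i)$. The function $\Lambda$ is operator monotone on $\mathcal I_\delta$, and*
$$\Lambda'(t)=\sum_{r=1}^4\sum_{k\ge0}\frac1{E_k^{(r)}-s_rt}, \tag{11}$$
*where $E_k^{(r)}$ are the zeros of $d_{a_r,b_r}$.*

*Proof.* Drop the index $i$, and let $v$ and $\phi$ be as in §2.1. For $S=S_M$ or $S=S'$, and all $k\in n+\mathbb Z$, put
$$u_k^S=\frac1L\sum_{j\in S}\phi(j)e^{-ihjk}.$$
The sets $S_M$ and $S'$ together form a full period, and $N<L$. Writing $u=u_{n+1}^{S_M}$, we therefore have
$$u_n^{S_M}=\sigma^2v_n,\qquad u_n^{S'}=(1-\sigma^2)v_n,\qquad u_{n+1}^{S'}=-u .$$

On each $S$, the operator $\mathcal D$ is a real symmetric matrix. By (2), the sequence $u^S$ thus satisfies the recurrence in (1) with eigenvalue $t$, for every $k$. Since $\beta(n+\frac12)=0$, the tail
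$$\phi_S(z)=\sum_{k>n}u_k^Se_k(z)=\frac1L\sum_{j\in S}\phi(j)\frac{e^{ih(n+1)(z-j)}}{1-e^{ih(z-j)}}$$
solves $\mathcal D\phi_S=t\phi_S$ for $\operatorname{Im}z>0$. The last expression continues it meromorphically, with poles only in $S+L\mathbb Z$. Moreover,
$$\frac{\phi_S}{e_{n+1}}\to u_{n+1}^S\quad(\operatorname{Im}z\to+\infty),\qquad\frac{\phi_S}{e_n}\to-u_n^S\quad(\operatorname{Im}z\to-\infty).$$

We now evaluate each $\phi_S$ on the vertical line that stays away from its poles. First take $g(y)=\phi_{S'}(iy)$. It is analytic for $|\operatorname{Im}y|<(M+1)/2$ and satisfies $H_{a,b}g=tg$.

Because $b=h(n+\frac12)$, Lemma 2 shows that $F=e^{by}\sqrt{2w}\,g$ is bounded for $|\operatorname{Im}y|\le1$, with $F_+=-u$ and $F_-=-(1-\sigma^2)v_n$. By (5) and Lemma 4,
$$u\,d_{a,b}(t)=(1-\sigma^2)\,v_n\,d_{a,\pi-b}(-t).$$

Next take $g(y)=e^{-i\pi n}\phi_{S_M}(L/2+iy)$. It is analytic for $|\operatorname{Im}y|<(L-M+1)/2$ and satisfies $H_{\pi-a,b}g=-tg$. With the weight belonging to $\pi-a$, the limits are $F_+=-u$ and $F_-=-\sigma^2v_n$. Hence
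$$u\,d_{\pi-a,b}(-t)=\sigma^2\,v_n\,d_{\pi-a,\pi-b}(t).$$

Eliminating $u$ and using $v_n\ne0$ gives $\sigma^2D_1(t)=(1-\sigma^2)D_0(t)$. As $D_0$ and $D_1$ have no common zero, this is (10). The second statement follows from Lemma 1, and (11) follows from Lemma 3.

Finally, integrating (11) writes $\Lambda$ as a locally uniform limit of sums of constants and functions $-s_r\log(E_k^{(r)}-s_rt)$. Each of these is operator monotone, because the logarithm is. ∎

**Remark 1.** By (10), the values $\sigma_i=0$ occur only to the left of $\mathcal I_\delta$, and the values $\sigma_i=1$ only to the right. So the $\sigma_i$ are ordered like the $t_i$. This includes the case $M<N$, which is stated without proof in [12].

By (11), all odd derivatives of $\Lambda$ are positive. Consequently, every divided difference of odd order of the data $\big(\theta_i,\log\frac{\sigma_i^2}{1-\sigma_i^2}\big)$, taken over indices with $0<\sigma_i<1$, is positive. The monotonicity theorem of [12] corresponds to order one.

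### 4.2. Locating the plunge region

For $t\in\mathcal I$ we have $|\cos b+t/\alpha|<1$ on $\mathbb R$. Since $W_{a,b}(t)-t/\alpha=(\cos b+t/\alpha)(\alpha/w-1)$, Lemma 2 gives
$$|W_{a,b}(t)-t/\alpha|\le h^2/\alpha. \tag{12}$$
The same holds for each $(a_r,b_r)$, with $s_rt$ in place of $t$. This leads to a rigorous form of the linear approximation in [2, 6].

**Theorem 6.** *If $|t|+h^2\le c/2$, then $t\in\mathcal I_\delta$ and*
$$\Big|\frac{\sin a\sin b}L\,\Lambda(t)-t\Big|\le h^2+\frac{(|t|+h^2)^2}c .$$

*Proof.* The first claim holds because $\delta<h^2$. Put $R=|t|+h^2$ and $X_r=K_{b_r}^{1/2}W_{a_r,b_r}(s_rt)K_{b_r}^{1/2}$, so that $\Lambda=-\sum_rs_r\log\det(I-X_r)$. Let
$$\tau_r=k_{b_r}(0)\int_{\mathbb R}\frac{dy}{\cosh hy-\cos a_r}=\frac{2(\pi-a_r)(\pi-b_r)}{\pi h\sin a\sin b}.$$
These numbers sum to $L/(\sin a\sin b)$. By (12),
$$\|X_r\|\le R/c\le\tfrac12,\qquad\|X_r\|_1\le R\tau_r,\qquad|\operatorname{tr}X_r-s_rt\,\tau_r|\le h^2\tau_r .$$
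Since $|\log(1-x)+x|\le x^2$ for $|x|\le\frac12$, we have $|\log\det(I-X_r)+\operatorname{tr}X_r|\le R^2\tau_r/c$. Summing over $r$ finishes the proof. ∎

**Corollary 7.** *For a threshold $0<\sigma<1$, put*
$$x=\frac{\sin a\sin b}L\log\frac{\sigma^2}{1-\sigma^2},\qquad z=|x|+2h^2,\qquad\varepsilon=h^2+\frac{4z^2}c .$$
*Suppose $z\le c/4$. Then $\sigma_i\ge\sigma$ implies $t_i\ge x-\varepsilon$, and $\sigma_i\le\sigma$ implies $t_i\le x+\varepsilon$.*

*Proof.* At $t=x\pm\varepsilon$ we have $|t|+h^2\le2z\le c/2$, so the error in Theorem 6 is at most $\varepsilon$. Therefore $\Lambda(x-\varepsilon)\le\log\frac{\sigma^2}{1-\sigma^2}\le\Lambda(x+\varepsilon)$. Now use Theorem 5 and Remark 1. ∎

Taking $\sigma=\tau$ and $\sigma=1-\tau$ gives a proven eigenvalue range for the plunge region $\tau<\sigma_i\le1-\tau$. This is the input that the explicit algorithm of [12] needs. For fixed $\tau$ in the proportional regime, the hypothesis holds once $L$ is large. The range then has length of order $1/L$, with margins $O(1/L^2)$.

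## 5. Asymptotic behaviour

### 5.1. The scaling function

Let $\operatorname{agm}$ denote the arithmetic-geometric mean. For $t$ in the closure of $\mathcal I$, define
$$\Phi(t)=\int_0^t\frac{ds}{\operatorname{agm}\big(\sqrt{(c_1-s)(c_2-s)},\ \sqrt{(c_3+s)(c_4+s)}\big)} .$$
This function depends only on $M/L$ and $N/L$. The next estimate holds whatever these ratios are.

**Theorem 8.** *For $t\in\mathcal I$, put $\eta=\min_r(1-s_rt/c_r)$ and $\nu=L\eta\sqrt c$. There is an absolute constant $C_0$ such that $\nu\ge C_0$ implies $t\in\mathcal I_\delta$ and*
$$|\Lambda(t)-L\Phi(t)|\le C_0/\nu .$$

*Proof.* All implied constants in this proof are absolute, and $\nu$ is large. Since $c_r-s_rt\ge c\eta^2=\nu^2/L^2>\delta$, we have $t\in\mathcal I_\delta$.

Define $\kappa(y)\in(0,\pi)$ by $\cos\kappa=\cos b+t/\alpha$, and put
$$\Lambda_a(t)=\log\frac{d_{a,\pi-b}(-t)}{d_{a,b}(t)},\qquad\Psi_a(t)=\int_{\mathbb R}(b-\kappa)\,dy .$$
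Then $\Lambda(t)=\Lambda_a(t)-\Lambda_{\pi-a}(-t)$. The substitution $(a,t)\to(\pi-a,-t)$ preserves $\nu$. It therefore suffices to prove that $\Lambda_a-\Psi_a=O(1/\nu)$ and
$$\Psi_a(t)-\Psi_{\pi-a}(-t)=L\Phi(t). \tag{13}$$

*The integral.* Let $\gamma_1=\cos a+t/(1-\cos b)$ and $\gamma_2=\cos a-t/(1+\cos b)$. Both lie in $(-1,1)$, because
$$1-\gamma_1=\frac{c_1-t}{1-\cos b},\quad1+\gamma_1=\frac{c_4+t}{1-\cos b},\quad1-\gamma_2=\frac{c_3+t}{1+\cos b},\quad1+\gamma_2=\frac{c_2-t}{1+\cos b}.$$
Substitute $x=\pm\cosh hy$ in the two terms of (13), and then $x=(u^2+1)/(u^2-1)$. The derivative of the left side becomes
$$\frac2h\int_{|x|>1}\frac{dx}{\sin b\sqrt{(x^2-1)(x-\gamma_1)(x-\gamma_2)}}=\frac4h\int_0^\infty\frac{du}{\sqrt{((c_1-t)u^2+c_4+t)((c_3+t)u^2+c_2-t)}} .$$
By Gauss's integral for the agm, this equals $L\Phi'(t)$. Both sides of (13) vanish at $t=0$, so (13) holds.

*An approximate solution.* Put $q=\eta(1-|\cos a|)$ and $\tilde q=\eta(1-|\cos b|)$. Both are at most $1$, and $h/\sqrt{q\tilde q}=2\pi/\nu$. Let
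$$p=\cosh hy-1+q,\qquad p_j=\cosh hy-\gamma_j .$$
On $\mathbb R$ we have $\alpha,p_1,p_2\ge p$ and $|\cos\kappa|\le1-\tilde q$. Also
$$\xi:=\log\tan\frac\kappa2=\log\tan\frac b2+\frac12\log\frac{p_1}{p_2}.$$

For real $y$ we have $\cosh hy\le p/q$ and $\sinh^2hy\le2p^2/q$. So a complex displacement of $y$ by at most $1$ changes $\cosh hy$ by $O(hp/\sqrt q)$, which is at most $p/2$. Consequently $\xi$ is analytic for $|\operatorname{Im}y|\le1$, with $|\operatorname{Im}\xi|\le\pi/6$.

On the unit disc about a real $y$, with $p=p(y)$,
$$\frac1{p_1}-\frac1{p_2}=\frac{\gamma_1-\gamma_2}{p_1p_2}=O\Big(\frac1{p(1+p)}\Big),\qquad\sinh^2h(\cdot)=O\big(p(1+p)\big).$$
Differentiating $\xi$ then gives $|\xi'|^2+|\xi''|=O(h^2/p)$. Since $\sin\kappa=\operatorname{sech}\xi$ and $\kappa'=\xi'\sin\kappa$, the functions $\kappa''$ and $(\log\sin\kappa)''$ are also $O(h^2/p)$.

Now take $f(y)=(\sin\kappa)^{-1/2}\exp(-\int_0^y\kappa)$. Taylor's formula gives
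$$\frac{f(y+i)}{f(y)}=\exp\Big(-i\kappa-\tfrac i2\xi'e^{i\kappa}+O(h^2/p)\Big)=e^{-i\kappa}-\tfrac i2\xi'+O(h^2/p).$$
Taking real parts shows that $f$ solves the equation of Lemma 4 exactly, for a real potential $\widetilde W=t/\alpha+O(h^2/p)$. The function $F=e^{by}f$ is bounded in the strip, and $F_+/F_-=e^{\Psi_a}$. Thus
$$\Delta_{\pi-b}(-\widetilde W)=e^{\Psi_a}\Delta_b(\widetilde W). \tag{14}$$

*Comparison.* Let $W_s=\widetilde W+sV$ for $0\le s\le1$, where $V=W_{a,b}(t)-\widetilde W$. By (12), $V=O(h^2/p)$. Since $p\ge q+h^2y^2/2$, it follows that $\|V\|_1=O(h/\sqrt q)$.

Moreover, $|W_s-t/\alpha|=O(h^2/q)$, which is at most $\tilde q/2$. Define $b_*\in(0,\pi/2)$ by $\cos b_*=1-\tilde q/2$. Then
$$\cosh P\mp(\cos b+W_s)\ge\cosh P-\cos b_*>0 .$$
Hence $\Delta_b(W_s)$ and $\Delta_{\pi-b}(-W_s)$ are positive, and
$$\Big|\frac d{ds}\log\Delta_b(W_s)\Big|=\big|\operatorname{tr}\big((\cosh P-\cos b-W_s)^{-1}V\big)\big|\le k_{b_*}(0)\|V\|_1=O\Big(\frac h{\sqrt{q\tilde q}}\Big).$$
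The same bound holds for $\Delta_{\pi-b}(-W_s)$. Integrating over $s$ and using (14) gives $\Lambda_a-\Psi_a=O(1/\nu)$. ∎

### 5.2. The ends of the spectrum

For the outermost eigenvalues, $\nu$ stays bounded and Theorem 8 is not enough. Here the zeros in (11) supply the missing term. Put
$$\mu(x)=\log\frac{\Gamma(x+\frac12)}{\sqrt{2\pi}\,x^xe^{-x}},\qquad x_r(t)=\frac{c_r-s_rt}{h\sqrt{c_r}} .$$
The function $\mu$ is bounded on $[0,\infty)$ and is $O(1/x)$ at infinity. Its second derivative is $\mu''(x)=\sum_{k\ge0}(x+k+\frac12)^{-2}-1/x$.

**Theorem 9.** *In the proportional regime, uniformly over all $i$ with $0<\sigma_i<1$,*
$$\log\frac{\sigma_i^2}{1-\sigma_i^2}=L\Phi(t_i)+\sum_{r=1}^4s_r\,\mu\big(x_r(t_i)\big)+o(1).$$

*Proof.* By Lemma 1, it suffices to show that $\mathcal E=\Lambda-L\Phi-\sum_rs_r\mu(x_r)$ tends to zero uniformly where all $x_r\ge\frac14$.

The substitution $(a,t)\to(\pi-a,-t)$ changes the sign of $\mathcal E$. The substitution $(a,b)\to(\pi-a,\pi-b)$ preserves $\mathcal E$ and exchanges $c_1$ and $c_2$. We may thus assume $t\ge0$ and $c_1\le c_2$, and regard $\mathcal E$ as a function of $x=x_1$.

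All $x_r$ and $\nu$ are then bounded below by a constant times $x$. By Theorem 8, there are constants $C,X$ such that
$$|\mathcal E(x)|\le C/x\qquad\text{for }x\ge X. \tag{15}$$

We claim that $\mathcal E''\to0$ uniformly on compact subsets of $(0,\infty)$. By Lemma 3, with (6) providing domination,
$$h^2c_r\sum_k(E_k^{(r)}-s_rt)^{-2}=\sum_k(x_r+k+\tfrac12)^{-2}+o(1),$$
uniformly for $x_r\ge0$. For bounded $x$, both $x_3$ and $x_4$ tend to infinity. So (11) gives
$$\frac{d^2\Lambda}{dx^2}=\sum_{r=1}^2\frac{c_1}{c_r}\sum_k(x_r+k+\tfrac12)^{-2}+o(1). \tag{16}$$

Near $k=0$ one has the classical expansion
$$\frac{\pi}{\operatorname{agm}(k,1)}=U_1(k^2)\log\frac{16}{k^2}+U_2(k^2),$$
with $U_1,U_2$ analytic, $U_1(0)=1$ and $U_2(0)=0$. Since $(c_3+c_1)(c_4+c_1)=4c_1$, this yields
$$\Phi'(t)=\frac1{2\pi\sqrt{c_1}}\log\frac{64c_1}{(c_1-t)(c_2-t)}+O(\epsilon|\log\epsilon|),\qquad\epsilon=c_1-t\to0. \tag{17}$$
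The remainder has derivative $O(|\log\epsilon|)$. Therefore
$$\frac{d^2(L\Phi)}{dx^2}=\frac1{x_1}+\sqrt{\frac{c_1}{c_2}}\,\frac1{x_2}+o(1)=\sum_{r=1}^2\frac{c_1}{c_r}\,\frac1{x_r}+o(1),$$
where the last step uses $(c_2-c_1)/x_2=O(h)$. Subtracting this from (16) proves the claim.

Now fix $Y\ge\max(X,1)$. On $[\frac14,2Y]$, the function $\mathcal E$ differs by $o(1)$ from the linear function that interpolates it at $Y$ and $2Y$. By (15), that linear function is $O(1/Y)$ there, and $\mathcal E$ is $O(1/Y)$ beyond $2Y$. As $Y$ is arbitrary, the theorem follows. ∎

In particular, $L^{-1}\log\frac{\sigma_i^2}{1-\sigma_i^2}=\Phi(t_i)+O(1/L)$ for all these $i$. Up to normalization, $\Phi$ is thus the scaling function asked for in [6], at every filling and every aspect ratio.

### 5.3. The smallest singular values

Theorem 9 gives the periodic counterpart of the formulas of Fuchs [7] and Slepian [16] for extreme eigenvalues.

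**Corollary 10.** *Let $M\ge N$ and $g=(c_3-c_4)/(h\sqrt{c_4})\ge0$. In the proportional regime, for fixed $j\ge0$ and with $0^0=1$,*
$$\sigma_{N-1-j}^2=(1+o(1))\,\frac{2\pi\,g^ge^{-g}}{j!\,\Gamma(g+j+1)}\Big(\frac{4L}\pi\Big)^{2j+1}e^{L\Phi(-c_4)} .$$
*For $M=N$, in the same regime, the condition number is*
$$\operatorname{cond}(A)=\frac{1+o(1)}{\sqrt{8L}}\,\exp\Big(\frac{2L}\pi\int_0^{\pi N/(2L)}\log\cot\varphi\,d\varphi\Big). \tag{18}$$

*Proof.* Put $t=t_{N-1-j}$ and $y=j+\frac12$. By (3), $x_4=y+O(h)$. Hence $t\in\mathcal I_\delta$ for large $L$, and $0<\sigma_{N-1-j}<1$ by (10).

Both $x_1$ and $x_2$ tend to infinity. Also $x_3=\sqrt{c_4/c_3}\,(g+x_4)$, so $\mu(x_3)=\mu(g+y)+o(1)$. Indeed, $c_4/c_3\to1$ along subsequences with bounded $g$, and both sides tend to zero when $g\to\infty$.

The mirror image of (17) gives
$$L\Phi(t)=L\Phi(-c_4)+\int_0^y\log\frac{64}{h^2x(x+g)}\,dx+o(1).$$
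Evaluate the integral and subtract $\mu(y)+\mu(g+y)$. By Theorem 9, the value of $\log(\sigma^2/(1-\sigma^2))$ is
$$L\Phi(-c_4)+(2j+1)\log\frac8h+g\log g-g+\log\frac{2\pi}{j!\,\Gamma(g+j+1)}+o(1).$$
This tends to $-\infty$, which proves the first formula.

For $M=N$ we have $g=0$, and so $\sigma_{N-1}^2\sim8Le^{L\Phi(-\sin^2a)}$. Also $\sigma_0\to1$, by (3) and Corollary 7.

It remains to evaluate the exponent. At $t=-\sin^2a$, the two angles in (13) are given by
$$\tan\tfrac\kappa2=\tan\tfrac a2\,\coth\tfrac{h|y|}2,\qquad\tan\tfrac\kappa2=\tan\tfrac a2\,\tanh\tfrac{h|y|}2 .$$
Their difference is $2\arctan(\sin a/\sinh h|y|)$. Therefore
$$-\Phi(-\sin^2a)=\frac2\pi\int_0^\infty\arctan\frac{\sin a}{\sinh s}\,ds .$$
The right side vanishes at $a=0$, and its derivative with respect to $a$ is $\frac2\pi\log\cot\frac a2$. This gives (18). ∎

**Remark 2.** The exponential rate and the power of $L$ in (18) are due to Shah and Urschel [14, Corollary 1.2]. They estimated numerically that the remaining constant in $\log\operatorname{cond}(A)$ has size about $1.04$, for any fixed $N/L$, and left its identification open. By (18) it is $-\frac12\log8=-1.0397\ldots$.

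## 6. An example

Take $M=N=L/2$. Then all $c_r$ equal $1$, $t=\theta$, and the four determinants coincide. Theorem 5 reduces to
$$\log\frac{\sigma_i^2}{1-\sigma_i^2}=4\operatorname{tr}\operatorname{artanh}(\theta_iB_1),\qquad B_1=(\cosh P)^{-1/2}\,w^{-1}(\cosh P)^{-1/2}.$$

The scaling function satisfies $\Phi'(t)=\frac2\pi\mathbf K(t)$, where $\mathbf K$ is the complete elliptic integral with modulus $t$. Hence $\Phi(1)=4G/\pi$, with $G$ Catalan's constant. The largest entanglement energy per site of the half ring therefore tends to $8G/\pi=2.3325\ldots$. The value fitted in [6] is $2.333$.

The approximation is reasonable even for $L=8$, where both spectra can be found in closed form:

| $\theta_i$ | $\log\big(\sigma_i^2/(1-\sigma_i^2)\big)$ | $L\Phi(\theta_i)$ |
|---|---|---|
| $\pm0.1830$ | $\pm1.414$ | $\pm1.468$ |
| $\pm0.6830$ | $\pm5.450$ | $\pm5.721$ |

The third divided difference of the exact values is about $0.59$. It is positive, as Remark 1 requires.
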